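# Memory Lower Bounds for One-Pass Reuse of Trajectories in Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kearns, Mansour and Ng showed that $O(\log L)$ trajectory trees, or $O(2^H\log L)$ random trajectories, suffice to choose a near-best strategy among $L$ candidates in a two-action POMDP of horizon $H$. Testing the candidates one at a time takes about $L$ trajectories. We prove that this saving can require memory exponential in $H$. For every $\delta>0$ and accuracy $\epsilon\le1/2$, we give an explicit class for which a learner that sees each tree or trajectory once needs either $\Omega_\delta(2^Hb/\epsilon^2)$ bits of memory or more than $L^{1-\delta}$ trees or trajectories. Here $b$ is the length of an observation. The result assumes that $b/\log L$ is at least a large constant and that $L$ is at least a large constant power of $2^Hb/\epsilon$. The memory bound is within a factor $O(\log L)$ of the cost of storing all the data, and the sample bound nearly matches one-at-a-time testing.

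## 1 Introduction

A central observation of Kearns, Mansour and Ng [KMN98] is that experience in a partially observable Markov decision process (POMDP) can be *reused*. Suppose we want a strategy within $\epsilon$ of the best in a class of size $L$. Their "straw man" algorithm runs each strategy separately, and so needs more than $L$ trajectories. Their trajectory tree and random trajectory methods evaluate every strategy on one common sample, whose size is logarithmic in $L$.

The two approaches also differ in memory. The straw man keeps a few counters. The reuse methods keep either their whole sample, which is exponential in the horizon $H$, or a running total for each strategy. This raises two questions:

- Can experience be reused without storing an exponential amount of it?
- If not, how much of the saving over the straw man survives when memory is smaller?

We study learners that receive trees or trajectories one at a time and may compress them in any way. For large classes and sufficiently long observations, the answers in the worst case are *no* and *almost none*. Our results include:

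- An explicit class for which such a learner needs $\Omega_\delta(2^Hb/\epsilon^2)$ bits or more than $L^{1-\delta}$ rounds (Theorem 1). This holds even if it picks its own actions and may output a strategy outside the class.
- A bound of $\Omega_\delta(2^H/\epsilon^2)$ bits for learners that output a member of the class and use a generative model freely below one start state at a time (Theorem 4).

Earlier lower bounds for this problem count samples only. The factor $2^H$ in the number of trajectories is necessary in general [KAL16]. Its dependence on the class is studied in [JLR+23], and its dependence on the simulator in [KLS25]. We know of no earlier memory bound that grows exponentially with the horizon at fixed accuracy.

The closest work is in supervised learning. Raz [Raz16] proved that learning $n$-bit parities takes $\Omega(n^2)$ bits or $2^{\Omega(n)}$ examples. This was extended to large families of problems in [Raz17, GRT18]. Garg, Kothari, Liu and Raz [GKLR21] obtained $\Omega(n^2/\epsilon)$ bits when labels have bias $\epsilon$. From these papers we borrow the ideas of stopping a computation when its posterior becomes concentrated, and of counting the rare examples that correlate with a fixed target. Our bound has the factor $2^H$, is quadratic in $1/\epsilon$, and reaches $L^{1-\delta}$ samples. On the other hand, it concerns a particular class and lacks their second factor of $\log L$.

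Tradeoffs linear in $L$ are known when each example carries a separate bit for every hypothesis [Sha14, SWXZ22]. Our trajectories can be only $O(\log L)$ bits long.

Section 2 gives the definitions. Section 3 states the main theorem, constructs the hard POMDPs and explains the argument. Section 4 treats discounting and stronger simulators. The longer proofs are in the appendices.

## 2 Preliminaries

We consider POMDPs with two actions, a random start state and episodes of $H\ge2$ steps. The only reward comes at the last step, and it is $+1$ or $-1$. A **strategy** maps observable histories to actions, possibly at random. Its **value** is its expected reward. Given a class $\Pi$, a strategy is **$\epsilon$-good** if its value is at least the best value in $\Pi$ minus $\epsilon$.

**Definition 1** *A* **trajectory tree** *[KMN98] is a binary tree of depth $H$ whose root is a random start state. The two children of each node are drawn independently, one for each action. The tree records all states, observations and rewards.*

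**Definition 2** *A* **one-pass learner** *with $S$ bits and $\tau$ rounds has memory states $v_0,\ldots,v_\tau\in\{0,1\}^S$, with $v_0$ fixed. In round $t$ it receives an independent trajectory tree, and $v_t$ is any function of $t$, $v_{t-1}$ and that tree. It outputs a strategy determined by $v_\tau$. All these functions may also depend on a random string, which is not charged to the memory.*

Computation and memory within a round are free. A learner that runs one trajectory per round, with random or adaptively chosen actions, is a special case: it follows a single path in each tree. So Definition 2 covers the straw man, both reuse methods, and ordinary episodic reinforcement learning.

Suppose the observations along a trajectory take $O(b)$ bits, with $b\ge H$, and that $\Pi$ consists of $L$ deterministic strategies. The following resources suffice to find an $\epsilon$-good strategy with probability $3/4$. The last two rows are Theorems 2 and 10 of [KMN98], read for a finite horizon.

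| Method | Rounds | Bits kept between rounds |
|---|---|---|
| Straw man | $O(\epsilon^{-2}L\log L)$ | $O(\log(L/\epsilon))$ |
| Random trajectories | $O(2^H\epsilon^{-2}\log L)$ | $O(2^Hb\,\epsilon^{-2}\log L)$ |
| Trajectory trees | $O(\epsilon^{-2}\log L)$ | $O(2^Hb\,\epsilon^{-2}\log L)$ |

## 3 The Memory Cost of Reusing Experience

### 3.1 A Lower Bound for One-Pass Learners

**Theorem 1** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Let $H\ge2$, $0<\epsilon\le1/2$, $L=2^n$ and $b$ satisfy*
$$b\ge Cn,\qquad L\ge(2^Hb/\epsilon)^C. \tag{1}$$
*There are a class $\Pi$ of $L$ deterministic strategies and a family of POMDPs, each showing two observations of at most $b$ bits per trajectory, such that every one-pass learner with*
$$S\le\frac{2^Hb}{C\epsilon^2}\qquad\text{and}\qquad\tau\le L^{1-\delta} \tag{2}$$
*outputs an $\epsilon$-good strategy with probability less than $1/4$ on some POMDP in the family.*

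For example, fix $\epsilon$, take $H$ large, and let $n=H^2$ and $b=\Theta(H^2)$. A trajectory then occupies $O(H^2)$ bits. With $O(2^HH^4)$ bits of memory, $O(2^HH^2)$ trajectories suffice. With a small constant times $2^HH^2$ bits, more than $2^{(1-\delta)H^2}$ are necessary.

### 3.2 The Hard POMDPs

Let $\Theta$ be the field with $L$ elements, and let $d$ be the largest even integer with $dn\le b$. An observation is a uniformly random polynomial over $\Theta$ of degree less than $d$. Its values at any $d$ points are independent and uniform.

Put $K=2^{H-1}$ and $\rho=2\epsilon$. Call a sequence $a\in\{0,1\}^{H-1}$ of actions a **cell**. For a polynomial $x$ and $\theta\in\Theta$, let $\mathrm{cell}_\theta(x)$ be the first $H-1$ bits of $x(\theta)$. Let $\mathrm{sign}_\theta(x)\in\{\pm1\}$ encode its $H$th bit.

The POMDP $M_\theta$ works as follows.

1. The start state displays a random polynomial $x$.
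2. The first $H-1$ actions select a cell $a$. The states passed on the way record $x$ and the actions taken, and display nothing.
3. The $(H-1)$st transition draws and displays a new random polynomial $x'$. It also draws a hidden coin $r\in\{\pm1\}$ with mean $\rho\chi_a(\theta)$, where
$$\chi_a(\theta)=\mathbf 1[\mathrm{cell}_\theta(x)=a]\cdot\mathrm{sign}_\theta(x').$$
4. The last action is a sign $\sigma$, and the reward is $\sigma r$.

The strategy $\pi_\theta$ selects $\mathrm{cell}_\theta(x)$ and then plays $\mathrm{sign}_\theta(x')$. We take $\Pi=\{\pi_\theta:\theta\in\Theta\}$.

**Lemma 2** *In $M_\theta$, the strategy $\pi_\theta$ has value $\rho$ and every other member of $\Pi$ has value $0$. Any strategy, in $\Pi$ or not, is $\epsilon$-good in at most four of the $M_\theta$.*

**Proof:** Regard $\chi_a(\theta)$ as a function of $(x,a,x')$, with inner product $\mathbf E_{x,x'}\sum_a$. These $L$ functions are orthonormal, because the signs are pairwise independent.

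Given a strategy, let $\phi(x,a,x')$ be its probability of selecting $a$ on seeing $x$, times the conditional mean of its last action. Then $\phi$ has norm at most $1$. The value of the strategy in $M_\theta$ is $\rho$ times the inner product of $\phi$ with the $\theta$th function. For $\pi_{\theta'}$, the function $\phi$ is the $\theta'$th function itself, which gives the first claim. By Bessel's inequality at most four inner products are $1/2$ or more, which gives the second. □

### 3.3 Why Compression Fails

The formal proof is in Appendix A; here is the idea. Each tree multiplies the likelihood of $\theta$ by $1+\rho\sum_ar_a\chi_a(\theta)$. It therefore supplies $K$ vectors indexed by $\theta$, each of mean square about $1/K$. The memory can benefit from these vectors in two ways.

It can *remember* some of them. Each costs about $b$ bits, so about $S/b$ can be kept. Every observation is independent of everything the learner has computed before it. Consequently all the vectors in a run are nearly orthogonal, even after multiplication by the learner's current posterior. Any $S/b$ of them then have combined length about $\rho\sqrt{S/(bK)}$, which is small under (2). This orthogonality is a single event about the run, and it needs no union bound over memory states.

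The memory can also *accumulate* statistics, as the straw man does. Over $w$ rounds this can change the likelihood substantially for only about $w$ values of $\theta$, up to a small power of $L$. We concede those values to the learner. Charging for them on intervals of several different lengths keeps the total conceded close to $\tau$.

## 4 Discounting and Stronger Simulators

The bound carries over to the discounted setting of [KMN98], with $H$ essentially the horizon time.

**Corollary 3** *Let $0<\gamma<1$, $V_{\max}=1/(1-\gamma)$ and $0<\epsilon'\le\gamma V_{\max}/2$. Put $H=1+\lfloor\log_\gamma(2\epsilon'/V_{\max})\rfloor$, and assume (1) with $\epsilon=1/2$. Then the conclusion of Theorem 1, with (2) read at $\epsilon=1/2$, holds for $\epsilon'$-good strategies in discounted POMDPs with rewards in $[-1,1]$. The trees may have any depth.*

**Proof:** Let the last action in $M_\theta$ lead to an absorbing state that repeats its reward forever. Deeper levels of a tree contain no new information. All values are multiplied by $\gamma^{H-1}V_{\max}\ge2\epsilon'$. So an $\epsilon'$-good strategy is $1/2$-good in $M_\theta$. □

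A trajectory tree tries each action only once at each node, whereas a generative model allows repeated calls. Say that a learner is **local** if each round begins with a fresh start state, the learner makes any number of calls at states reachable from it, and it makes no other calls. As before, it keeps $S$ bits between rounds.

**Theorem 4** *For every $\delta\in(0,1)$ there is a constant $C$ such that the following holds whenever $H\ge2$, $0<\epsilon\le1/4$, $L=2^n$ and (1) holds. There are a class $\Pi$ of $L$ deterministic strategies and a family of POMDPs, with deterministic transitions and one observation of at most $b$ bits, such that every local learner with*
$$S\le2^H/(C\epsilon^2)\qquad\text{and}\qquad\tau\le L^{1-\delta}$$
*outputs an $\epsilon$-good member of $\Pi$ with probability less than $1/4$ on some POMDP in the family.*

The proof is in Appendix B. It needs a different family, because repeated calls defeat the first one.

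**Proposition 5** *With a generative model for $M_\theta$, one can find $\theta$ with probability $3/4$ using $O(2^H\epsilon^{-2}\log L)$ calls and $O(b\,\epsilon^{-2}\log L)$ bits.*

**Proof:** Draw one start state. For each cell $a$ in turn, sample the transition into $a$ independently $O(\epsilon^{-2}\log L)$ times and store the pairs $(x',r)$. Output any $\theta'$ for which the average of $r\cdot\mathrm{sign}_{\theta'}(x')$ exceeds $\rho/2$. If there is none, discard the pairs and go on to the next cell.

The expectation of this average is $\rho$ when $\theta'=\theta$ and $a=\mathrm{cell}_\theta(x)$, and is $0$ otherwise. Hoeffding's inequality and a union bound over the $KL\le L^2$ pairs $(a,\theta')$ finish the proof. □

Two questions remain open. We have not closed the factor $\log L$ between Theorem 1 and the table in Section 2. We also prove no bound for a learner that saves several start states and returns to them at will.

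## Appendix A: Proof of Theorem 1

We draw $\theta$ uniformly and bound the average probability of success. By averaging, we may fix the learner's random string.

Choose an even integer $p\ge\max(8,6/\delta)$, and let $p'=p/(p-1)$. We take $C$ large in terms of $p$. Since $L\ge2^C$, the number $L$ is also large in terms of $p$. Set
$$U=L^{(p-1)/p^2},\qquad \eta=L^{-d/(8p)},\qquad \kappa=\tfrac12(16p)^{-p},\qquad j=\left\lfloor\frac{160pS}{dn}\right\rfloor .$$
Thus $U\le L^{1/p}$ and $U^p=L^{1-1/p}$. For large $C$, conditions (1) and (2) give
$$d\ge100p^2,\qquad K,S,d\le L^{1/(10p^2)},\qquad \tau\le L^{1-6/p},\qquad j\le S. \tag{3}$$
In particular, $\tau K\le L$ and $\eta\le L^{-12p}$. Since $dn\ge b/2$, we also have $\rho^2j/K\le2560p/C$, and hence
$$j\le\kappa K/\rho^2. \tag{4}$$

If $S<n/2$, Lemma 2 bounds the probability of success by $4\cdot2^S/L<1/4$. So we assume $S\ge n/2$.

For functions on $\Theta$, all norms and inner products are taken with respect to the uniform probability measure. Products and inequalities of functions are pointwise. We begin with a standard moment bound.

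**Lemma 6** *Let the variables $Z(\theta)\in[-1,1]$ be $d$-wise independent with mean zero. For any fixed function $h$,*
$$\mathbf{Pr}\left[|\langle h,Z\rangle|>L^{1/(4p)-1/2}\|h\|_2\right]\le\eta .$$

**Proof:** The $d$th moment of $\langle h,Z\rangle$ is the same as for fully independent variables. Each $Z(\theta)$ is a conditional expectation of a uniform sign, so replacing the variables by signs can only increase that moment. Khintchine's inequality then bounds it by $(d/L)^{d/2}\|h\|_2^d$. Apply Markov's inequality and use $d\le L^{1/(4p)}$. □

### A.1 Pruned Likelihoods

Tree $t$ consists of a polynomial $x_t$ and, for each cell $a$, a polynomial $x'_{t,a}$ and a coin $r_{t,a}$. Let $\chi_{t,a}$ be the corresponding function on $\Theta$. For a fixed $t$, these $K$ functions have disjoint supports.

Let $\mathbf{Pr}_0$ and $\mathbf E_0$ refer to the experiment in which all coins are independent and fair. Relative to this experiment, the likelihood ratio of tree $t$ in $M_\theta$ is
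$$1+\rho\sum_ar_{t,a}\chi_{t,a}(\theta)\in[0,2].$$

We will define functions $f_t$ on $\Theta$, each determined by $t$ and $v_t$, starting from $f_0=1$. Given $f_{t-1}$, put
$$u_{t,a}=f_{t-1}\chi_{t,a},\qquad D_t=\rho\sum_ar_{t,a}u_{t,a},\qquad \tilde f_t=\mathbf E_0[f_{t-1}+D_t\mid v_t].$$
We obtain $f_t$ from $\tilde f_t$ by setting it to zero on a set of **pruned** values of $\theta$. This set depends on $t$ and $v_t$, and is specified in Section A.4. The pruning will ensure that, for every outcome,
$$0\le f_t\le U,\qquad \|f_t\|_p\le2. \tag{5}$$
The lemmas about round $t$ assume (5) only for earlier rounds.

Say that a run in $M_\theta$ **survives** to time $t$ if $\theta$ is not pruned at any of $v_1,\ldots,v_t$.

**Lemma 7** *The probability in $M_\theta$ that the run survives to time $t$ and has $v_t=v$ equals $\mathbf{Pr}_0[v_t=v]$ times the value of $f_t(\theta)$ at $v$. Moreover, for $s<t$,*
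$$\tilde f_t\le\mathbf E_0\Big[f_s+\sum_{s<i\le t}D_i\;\Big|\;v_t\Big]. \tag{6}$$

**Proof:** The first claim follows by induction on $t$, because $f_{t-1}+D_t$ is $f_{t-1}$ times the likelihood ratio of tree $t$.

Inequality (6) is an equality when $t=s+1$. For the inductive step, let $Z=f_s+\sum_{s<i<t}D_i$. Then $f_{t-1}\le\tilde f_{t-1}\le\mathbf E_0[Z\mid v_{t-1}]$. Given $v_{t-1}$, the state $v_t$ is independent of the first $t-1$ trees. Therefore
$$\mathbf E_0\big[\mathbf E_0[Z\mid v_{t-1}]\;\big|\;v_t\big]=\mathbf E_0[Z\mid v_t].$$
Adding $\mathbf E_0[D_t\mid v_t]$ gives (6). □

### A.2 Sums of Few Vectors

Let $\mu_m=1/K$ for even $m$ and $\mu_m=0$ for odd $m$. For fixed $i$, $a$ and $m\ge1$, the variables $\chi_{i,a}^m(\theta)-\mu_m$ satisfy the assumptions of Lemma 6.

Let $G_t$ be the event that
$$|\langle h,\chi_{i,a}^m-\mu_m\rangle|\le2^pL^{-1/(4p)} \tag{7}$$
holds for all $i\le t$, all cells $a$, all $1\le m\le p$, and all functions $h$ of the following form: $f_{i-1}^m$ times a product of $p-m$ vectors $u_{i',a'}$ with $i'<i$, repetitions allowed. The events $G_t$ decrease with $t$. The event $G_t$ does not depend on the coins of tree $t$ or on later trees.

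**Lemma 8** *The event $G_t$ fails with probability at most $L^{-5}$ under $\mathbf{Pr}_0$.*

**Proof:** Each $h$ is determined before tree $i$ is drawn. By (5) and Hölder's inequality,
$$\|h\|_2^2\le\|h\|_\infty\|h\|_1\le2^pL^{1-1/p}.$$
By Lemma 6, each instance of (7) therefore fails with probability at most $\eta$. There are at most $p(\tau K)^p\le pL^p$ instances, and $pL^p\eta\le L^{-5}$. □

The next lemma is an approximate form of the martingale moment inequality of [Bur73]. Here the averaging is over $\theta$, with the run held fixed.

**Lemma 9** *Suppose $G_t$ holds. Let the numbers $y_{i,a}\in[-1,1]$, for $i\le t$, have at most $SK$ nonzero entries and satisfy $\sum y_{i,a}^2\le\kappa K/\rho^2$. Then*
$$\Big\|\rho\sum_{i,a}y_{i,a}u_{i,a}\Big\|_p\le\frac1{4p}.$$

**Proof:** Let $Z_i$ be the sum over rounds up to $i$. We prove the bound for each $Z_i$ by induction, starting from $Z_0=0$. Since $p$ is even and the functions $\chi_{i,a}$ have disjoint supports,
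$$\|Z_i\|_p^p-\|Z_{i-1}\|_p^p=\sum_a\sum_{m=1}^p\binom pm(\rho y_{i,a})^m\left\langle Z_{i-1}^{p-m}f_{i-1}^m,\ \chi_{i,a}^m\right\rangle .$$

Replace each $\chi_{i,a}^m$ by $\mu_m$. The function $Z_{i-1}^{p-m}$ expands into at most $(SK)^{p-1}$ products, with coefficients of absolute value at most $1$. By (7), the replacement therefore costs at most $4^p(SK)^{p-1}L^{-1/(4p)}$ for each nonzero $y_{i,a}$.

After the replacement, the terms with odd $m$ vanish. By Hölder's inequality, (5) and the inductive hypothesis, the terms with even $m$ total at most $4^p\rho^2y_{i,a}^2/K$ for each $a$.

Summing over the rounds up to $i$ gives
$$\|Z_i\|_p^p\le4^p\left(\kappa+(SK)^pL^{-1/(4p)}\right)\le4^p\cdot2\kappa=(4p)^{-p}.$$
The second inequality holds because $(SK)^p\le L^{1/(5p)}$ by (3), and $L$ is large. □

### A.3 What the Memory Retains from an Interval

**Lemma 10** *Fix $s<t$. Let $w=t-s$ and $Y=\mathbf E_0[\sum_{s<i\le t}D_i\mid v_t]$. With probability at least $1-2L^{-2}$ under $\mathbf{Pr}_0$, we can write $Y=Y'+Y''$ with*
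$$\|Y'\|_p\le\frac1{2p},\qquad\|Y''\|_2^2\le wL^{3/p-1}. \tag{8}$$

**Proof:** Let $X=\sum_{s<i\le t}\mathbf 1[G_i]D_i$ and $R=\sum_{s<i\le t}D_i-X$. Since $|D_i|\le f_{i-1}$, we have $\|R\|_2\le2\tau$. Also, $R=0$ on $G_t$. Lemma 8 and Markov's inequality show that
$$\|\mathbf E_0[R\mid v_t]\|_2\le1/L$$
except with probability $L^{-2}$.

The memory states of probability less than $2^{-5S}$ have total probability at most $2^{-4S}\le L^{-2}$. Fix any other state $v$, and let $E$ be the event $v_t=v$. Jensen's inequality gives, for any random variable $W$,
$$\mathbf E_0[W\mid E]\le4S+\ln\mathbf E_0e^W. \tag{9}$$

Now fix a nonzero function $g$ on $\Theta$, and put $\nu=UL^{1/(4p)-1/2}\|g\|_2$. Call a pair $(i,a)$ with $s<i\le t$ **heavy** if $|\langle u_{i,a},g\rangle|>\nu$. We split
$$\langle X,g\rangle=\sum_{i,a}r_{i,a}c_{i,a},\qquad c_{i,a}=\rho\,\mathbf 1[G_i]\,\langle u_{i,a},g\rangle,$$
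into three sums. The sum $\Sigma_1$ is over the pairs that are not heavy, $\Sigma_2$ is over the first $j$ heavy pairs, and $\Sigma_3$ is over the remaining heavy pairs.

*The first sum.* It has at most $wK$ terms, each with coefficient at most $\nu$ in absolute value. The coefficients of round $i$ are determined before the fair coins of that round are drawn. Hence $\mathbf E_0e^{\lambda\Sigma_1}\le e^{\lambda^2wK\nu^2/2}$ for all $\lambda>0$. Applying (9) and optimizing over $\lambda$ gives
$$\mathbf E_0[\Sigma_1\mid E]\le\nu\sqrt{8wKS}\le\tfrac12\sqrt{wL^{3/p-1}}\,\|g\|_2 ,$$
where we used $\sqrt{8KS}\le\frac12L^{1/(4p)}$.

*The second sum.* Its nonzero terms all come from rounds up to the last $i\le t$ for which $G_i$ holds. By (3) and (4), Lemma 9 applies to their coins $r_{i,a}$. So Hölder's inequality gives, for every outcome,
$$\Sigma_2\le\|g\|_{p'}/(2p).$$

*The third sum.* Condition on the earlier trees and on $x_i$. Then $\langle u_{i,a},g\rangle$ is the inner product of the signs of $x'_{i,a}$ with a fixed function of $2$-norm at most $U\|g\|_2$. The polynomials $x'_{i,a}$ are independent for different $a$. By Lemma 6, each pair is therefore heavy with probability at most $\eta$, given which earlier pairs are heavy.

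The probability of more than $j$ heavy pairs is thus at most
$$(\tau K\eta)^{j+1}\le\eta^{(j+1)/2}=2^{-(j+1)dn/(16p)}\le2^{-10S}.$$
Given $E$, this probability is at most $2^{-5S}\le L^{-2}$. We always have $|\Sigma_3|\le2\tau\|g\|_2$, because the supports within a round are disjoint. Hence
$$\mathbf E_0[\Sigma_3\mid E]\le2\|g\|_2/L.$$

Together, the three bounds show that for every $g$,
$$\langle\mathbf E_0[X\mid E],g\rangle\le\frac{\|g\|_{p'}}{2p}+\left(\tfrac12\sqrt{wL^{3/p-1}}+\frac2L\right)\|g\|_2 .$$
The right side is the support function of the sum of a ball in the $p$-norm and a ball in the $2$-norm. By the separating hyperplane theorem, $\mathbf E_0[X\mid E]$ lies in that sum. Adding $\mathbf E_0[R\mid E]$ to the second component gives (8), since $3/L\le\frac12L^{-1/2}$. □

### A.4 The Pruning Rule

We use a standard device from proofs of maximal inequalities. Write $t$ in base $Q=\lceil L^{1/p}\rceil$; it has at most $p$ digits. Let $z(t)$ be the number of nonzero digits. Let $t^-$ be obtained by changing the lowest nonzero digit to zero, and put $w_t=t-t^-$.

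If that digit is in position $l$, then $w_t<Q^{l+1}$. At most $\tau/Q^l$ values of $t\le\tau$ are of this kind. Therefore
$$\sum_{t\le\tau}w_t\le p\tau Q\le2p\tau L^{1/p}. \tag{10}$$

At time $t$, apply Lemma 10 with $s=t^-$, and prune as follows.

1. If no decomposition (8) exists at $v_t$, prune every $\theta$.
2. Otherwise fix one, and prune every $\theta$ with $Y''(\theta)>1/(2p)$.
3. Prune every remaining $\theta$ with $\tilde f_t(\theta)>U$.

Let $f'_t$ be what is left of $\tilde f_t$ after the first two steps. Either $f'_t=0$ or, by (6),
$$0\le f'_t\le\mathbf E_0[f_{t^-}\mid v_t]+|Y'|+\frac1{2p}.$$
Since $z(t^-)=z(t)-1$, induction gives
$$\|f_t\|_p\le\|f'_t\|_p\le1+z(t)/p\le2.$$
Step 3 gives $f_t\le U$. This establishes (5) at time $t$.

**Proof of Theorem 1:** By Lemma 7, the probability that a run is first pruned at time $t$, averaged over $\theta$, is $\mathbf E_0\|\tilde f_t-f_t\|_1$. We bound the contribution of each step, using $\tilde f_t\le2U$.

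- Step 1 contributes at most $4UL^{-2}$, by Lemma 10.
- Step 2 contributes at most $8p^2Uw_tL^{3/p-1}$, by (8) and Chebyshev's inequality.
- Step 3 contributes at most $2^pU^{1-p}\le2^pL^{2/p-1}$, because $\|f'_t\|_p\le2$.

Sum over $t$, using (10) and $\tau\le L^{1-6/p}$. The probability that the run does not survive is at most
$$4L^{1/p-1}+16p^3L^{-1/p}+2^pL^{-4/p}.$$

Finally, each last memory state gives a strategy that is $\epsilon$-good for at most four values of $\theta$, by Lemma 2. By Lemma 7 and (5), the probability of surviving and succeeding is at most $4U/L$. For large $C$ the two probabilities add to less than $1/4$. So the learner succeeds with probability less than $1/4$ in some $M_\theta$. □

## Appendix B: Proof of Theorem 4

Take $\rho=4\epsilon$ and dispense with the second observation, so that
$$\chi_a(\theta)=\mathbf 1[\mathrm{cell}_\theta(x)=a]\cdot\mathrm{sign}_\theta(x).$$
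The strategy $\pi_\theta$ now plays $\mathrm{sign}_\theta(x)$ at the last step. We first let each tree draw fresh coins, and show that a one-pass learner cannot identify $\theta$. We then fix the coins to make the transitions deterministic.

**Fresh coins.** Use the parameters of Appendix A. The bounds (3) still hold. In place of (4) we have
$$4S\le\kappa K/\rho^2 \tag{11}$$
once $C\ge128/\kappa$.

For fixed $a$, the variables $\chi_a(\theta)$ remain $d$-wise independent, with the same distribution as before. The supports within a tree remain disjoint. So Lemmas 7, 8 and 9 are unchanged. Only the proof of Lemma 10 needs modification.

In that proof, call a *round* $i$ heavy if $|\langle u_{i,a},g\rangle|>\nu$ for some $a$. By Lemma 6, this has probability at most $K\eta$ given the earlier trees. Let $\Sigma_1$ be the sum over rounds that are not heavy, $\Sigma_2$ the sum over the first $j$ heavy rounds, and $\Sigma_3$ the rest. The probability of more than $j$ heavy rounds is at most $(\tau K\eta)^{j+1}$. So the bounds on $\Sigma_1$ and $\Sigma_3$ are exactly as before.

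It remains to bound $\Sigma_2$. All sums below run over its pairs $(i,a)$, of which there are at most $jK\le SK$. Put $\beta=\|g\|_{p'}/(4p)$ and $\lambda=4S/\beta$.

By Lemma 9 and (11), we have $\sum y_{i,a}c_{i,a}\le\beta$ whenever $|y_{i,a}|\le1$ and $\sum y_{i,a}^2\le4S$. If instead $\sum y_{i,a}^2=\xi^2>4S$, scaling $y$ down gives $\sum y_{i,a}c_{i,a}\le\beta\xi/\sqrt{4S}$. In both cases,
$$\lambda\sum y_{i,a}c_{i,a}-\tfrac12\sum y_{i,a}^2\le4S .$$
For real $z$ we have $\ln\cosh z\le\max_{|y|\le1}(yz-y^2/2)$. It follows that $\sum\ln\cosh(\lambda c_{i,a})\le4S$ for every outcome.

The coefficients of a round, and whether that round belongs to $\Sigma_2$, are determined before its coins are drawn. Hence $\exp\big(\lambda\Sigma_2-\sum\ln\cosh(\lambda c_{i,a})\big)$ has mean one, and $\mathbf E_0e^{\lambda\Sigma_2}\le e^{4S}$. By (9),
$$\mathbf E_0[\Sigma_2\mid E]\le8S/\lambda=\|g\|_{p'}/(2p).$$
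This is the bound required in Lemma 10.

Section A.4 now applies without change. For large $C$, a one-pass learner identifies a uniformly random $\theta$ with probability less than $1/8$. When $S<n/2$, the same conclusion follows by counting memory states.

**Fixed coins.** Given $\theta$, draw a coin with mean $\rho\chi_a(\theta)$ once and for all for every pair $(x,a)$, independently. Build these coins into the POMDP. Its transitions and rewards are now deterministic.

Everything a local learner can see in a round is then a function of one trajectory tree, so it is a one-pass learner. Its $\tau$ trees can be coupled to agree with trees having fresh coins unless some start observation repeats. A repetition has probability at most $\tau^22^{-dn}\le1/L$.

The value of $\pi_{\theta'}$ is an average of $2^{dn}$ independent signs, and its expectation is $\rho\,\mathbf 1[\theta'=\theta]$. By Hoeffding's inequality, all $L$ values are within $\epsilon$ of their expectations, except with probability
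$$2L\exp(-2^{dn}\epsilon^2/2)\le1/L.$$
In that case $\pi_\theta$ has value at least $3\epsilon$ and the others have value at most $\epsilon$. So $\pi_\theta$ is the only $\epsilon$-good member of $\Pi$.

Averaged over $\theta$ and the fixed coins, the learner therefore succeeds with probability less than $1/8+2/L<1/4$. Some choice of $\theta$ and coins gives the required POMDP. □
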